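# A PRIORI BOUNDS AND DYNAMOS THAT DO NOT SATURATE FOR A STATIONARY MHD SYSTEM IN VELOCITY-CURRENT FORMULATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary viscous and resistive magnetohydrodynamics (MHD) is considered in a bounded vessel whose magnetic field extends to all of $\mathbb R^3$. Existence and a priori bounds are proved for closed-circuit injected currents, applied fields, body forces, and tangential wall velocities of any size, provided that the normal boundary velocity is small. Without this proviso the bounds are false. A vessel with connected $C^k$ boundary of high genus, a boundary velocity, and a body force are constructed for which the solution set contains an entire line, with no injected current and no applied field. In the same vessel and without body force, distributed external currents of size $\varepsilon$ sustain currents of size $1/\varepsilon$ in the fluid, and a velocity tracking problem with such controls has no minimizer.

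**Key words.** magnetohydrodynamics, a priori estimates, dynamo, magnetostatic equilibrium, optimal control

**AMS subject classifications.** 76W05, 35Q35, 35B45, 49J20

## 1. Introduction.

A conducting fluid that moves across a magnetic field is braked by the currents it induces. One therefore expects the Lorentz force to limit the field that a given stationary forcing can sustain. In the optimal control of magnetohydrodynamics (MHD), this expectation takes the form of an a priori estimate: bounded controls should produce bounded states.

Griesse and Kunisch [8] control an MHD flow by external and injected currents. They prove such an estimate when the boundary velocity and the injected current are both small, and they restrict their admissible controls accordingly. We ask which of these restrictions reflect the equations themselves. Can a small control sustain an arbitrarily large current? We show that the bound on the injected current is never needed. However, if enough fluid is pumped through a suitable vessel, no bound on the controls, however strict, bounds the state.

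We first review related work. For the Navier–Stokes equations in a domain with connected boundary, the Leray–Hopf estimate holds for all forces and all boundary velocities of zero net flux [6, Chap. IX]. For MHD with boundary conditions imposed on the electromagnetic field, solvability for small boundary data goes back to [9]. Alekseev [3] and Zhang and Zhao [18] admit large data if the boundary velocity is tangential, and Wiedmer [17] reports existence without conditions on the data for a boundary value problem in the velocity and the magnetic field. For fields that extend beyond the fluid, the existence theorems of Meir and Schmidt [13] and of Druet [5] restrict the boundary velocity, as does [8]. We know of no earlier example showing that a restriction is necessary for the a priori estimate in this setting.

Our positive result adapts the small liftings of [3, 18]. The counterexamples, which are the main contribution, draw on three further ideas.

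- Anisotropic conductivity circumvents Cowling's theorem [4], and Plunian and Alboussière [15] propose to realize it by thin layers.
- One may prescribe a dynamo field and solve Ohm's law for the velocity, as Lortz did [11].
- Magnetostatic equilibria can be found by transporting the current along field lines [7, 2, 16]. We use a Lagrangian form of this method, in the spirit of [12, Chap. 4].

The dynamos in [11, 15] are kinematic, and the equilibria in [2, 16] perturb a given field under boundary conditions. Here the shape of the vessel is an unknown, the entire field is generated by the fluid, and the Lorentz force is exactly a gradient.

The paper is arranged as follows. The rest of this section states the equations and summarizes the results. Section 2 provides the function spaces and liftings, and section 3 treats small normal velocities. Section 4 constructs a dynamo that does not saturate. In section 5 we remove the body force and draw the consequences for optimal control. Section 6 lists open questions, and the appendix contains the fixed point argument behind section 4.

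The velocity $u$, pressure $p$, current density $J$, and electric potential $\phi$ of a fluid in $\Omega\subset\mathbb R^3$ satisfy

$$\varrho(u\cdot\nabla)u-\eta\Delta u+\nabla p=J\times B+F,\qquad \nabla\cdot u=0\quad\text{in }\Omega,\tag{1.1}$$

$$\sigma^{-1}J+\nabla\phi=u\times B,\qquad \nabla\cdot J=0\quad\text{in }\Omega,\tag{1.2}$$

$$u=h,\quad J\cdot n=j\quad\text{on }\partial\Omega,\qquad B=\mathcal B(J)+B_a.\tag{1.3}$$

Here $F$ is a body force, $B_a$ is the applied field, and

$$\mathcal B(J)(x)=-\frac{\mu}{4\pi}\int_{\mathbb R^3}\frac{x-y}{|x-y|^3}\times J(y)\,dy$$

is the Biot–Savart operator, with $J$ extended by zero. The constants $\varrho,\eta,\sigma,\mu$ are positive. We prove the following.

1. If a scale-invariant norm of $h\cdot n$ is below an explicit threshold, then solutions exist and are bounded in terms of the data. All other data may be large, as long as the injected current flows in a closed circuit (Theorem 3.1).
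2. There are a vessel with connected boundary, a boundary velocity, and a force such that, with $j=0$ and $B_a=0$, the same velocity field sustains the current $tJ_*\ne0$ for every real $t\neq0$ (Theorem 4.4).
3. For this vessel and boundary velocity, and with $F=0$, square integrable external currents of size $\varepsilon$ sustain fluid currents of size $1/\varepsilon$ (Theorem 5.2). A tracking problem with these controls has no solution (Corollary 5.3).

The vessel is specially constructed and has high genus. What fails in it is the a priori estimate. We do not claim that (1.1)–(1.3) is unsolvable for some data.

## 2. Function spaces and operators.

Let $\Omega$ be a bounded Lipschitz domain and $O\supset\overline\Omega$ an open ball centered at the origin. We use the same symbols for spaces of scalar and vector functions and write $\|\cdot\|$ for the norm of $L^2(\Omega)$. Let

$$V_1=\{v\in H_0^1(\Omega):\nabla\cdot v=0\},\qquad V_2=\{K\in L^2(\Omega):\nabla\cdot K=0,\ K\cdot n=0\},$$

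and $V=V_1\times V_2$. Elements of $V_2$, extended by zero, are solenoidal in $\mathbb R^3$.

Solutions are understood variationally, with $(u,p,J,\phi)\in H^1\times L^2/\mathbb R\times L^2\times H^1/\mathbb R$. It suffices to test the momentum equation with $V_1$ and Ohm's law with $V_2$, since $p$ and $\phi$ are then determined and bounded by the remaining terms [8, Lem. 2.2].

Let $c_0$ be the best constant in $\|w\|_{L^6(\mathbb R^3)}\le c_0\|\nabla w\|_{L^2(\mathbb R^3)}$. For compactly supported $L\in L^2(\mathbb R^3)$ we have

$$\|\nabla\mathcal B(L)\|_{L^2(\mathbb R^3)}\le\mu\|L\|_{L^2(\mathbb R^3)},\qquad \|\mathcal B(L)\|_{L^6(\mathbb R^3)}\le c_0\mu\|L\|_{L^2(\mathbb R^3)}.\tag{2.1}$$

If $L$ is solenoidal, $\mathcal B(L)$ is the unique decaying solution of $\nabla\times B=\mu L$, $\nabla\cdot B=0$.

*Assumption* 2.1 (problem data). Let $\Gamma_i$ denote the boundaries of the components of $\mathbb R^3\setminus\overline\Omega$.

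1. $h\in H^{1/2}(\partial\Omega)$ and $\int_{\partial\Omega}h\cdot n=0$.
2. $j\in H^{-1/2}(\partial\Omega)$ and $\langle j,1_{\Gamma_i}\rangle=0$ for every $i$.
3. $F\in H^{-1}(\Omega)$ and $B_a\in L^r(\Omega)$ for a fixed $r>3$.

We call $J_{\rm out}\in L^2(\mathbb R^3)$ an *external current* if it is supported in $\overline O\setminus\Omega$ and can be completed by a field in $L^2(\Omega)$ to a solenoidal field on $\mathbb R^3$. It acts on the fluid through

$$B_a=\mathcal B(J_{\rm out}),\qquad j=J_{\rm out}\cdot n.\tag{2.2}$$

The boundary condition on $J$ then says that $J+J_{\rm out}$ is solenoidal in $\mathbb R^3$. The data (2.2) are bounded in $L^6(\Omega)\times H^{-1/2}(\partial\Omega)$ by the $L^2$ norm of $J_{\rm out}$. They satisfy Assumption 2.1(2), because a solenoidal field on $\mathbb R^3$ has no flux through a closed surface.

We measure the flow through the vessel by

$$Q(h)=\sup\Big\{\int_{\partial\Omega}q\,h\cdot n\ :\ q\in W^{1,3/2}(\Omega),\ \|\nabla q\|_{L^{3/2}(\Omega)}\le1\Big\}.$$

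It depends only on $h\cdot n$ and vanishes for tangential $h$.

LEMMA 2.2 (small liftings). *Let $\epsilon>0$.*

(a) *If $h$ satisfies Assumption* 2.1(1), *it has a solenoidal extension $u_0\in H^1(\Omega)$ with $\|u_0\|_{L^3(\Omega)}\le Q(h)+\epsilon$.*

(b) *Let $j$ range over a bounded subset of $H^{-1/2}(\partial\Omega)$ on which Assumption* 2.1(2) *holds. Then there are solenoidal fields $J_0$ with $J_0\cdot n=j$ and $\|J_0\|_{W^{-1,3}(\Omega)}\le\epsilon$ that are uniformly bounded in $L^2(\Omega)$.*

*Proof.* (a) Let $w$ be any solenoidal $H^1$ extension of $h$. By de Rham's theorem, the annihilator of $V_1$ in $L^{3/2}(\Omega)$ consists of the gradients of functions $q\in W^{1,3/2}(\Omega)$. Since $\int_\Omega w\cdot\nabla q=\int_{\partial\Omega}q\,h\cdot n$, duality shows that the $L^3$ distance from $w$ to $V_1$ equals $Q(h)$.

(b) Let $\Lambda j\in L^2(\Omega)$ be the bounded linear solenoidal lifting of [8, Lem. 3.2]. We claim that $\Lambda j$ lies in the closure of $V_2$ in $W^{-1,3}(\Omega)$. Suppose that $\Phi\in W_0^{1,3/2}(\Omega)\subset L^2(\Omega)$ annihilates $V_2$. Then $\Phi$ is curl-free, and so is its extension by zero. Thus $\Phi=\nabla q$ on $\mathbb R^3$, where $q$ is constant on each component of $\mathbb R^3\setminus\overline\Omega$. Hence $\int_\Omega\Lambda j\cdot\Phi=\langle j,q\rangle=0$, and the claim follows from the Hahn–Banach theorem.

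The embedding $L^2(\Omega)\hookrightarrow W^{-1,3}(\Omega)$ is compact. Consequently there are finitely many $K_l\in V_2$ such that each $\Lambda j$ is within $\epsilon$ of one of them in $W^{-1,3}(\Omega)$. Take $J_0=\Lambda j-K_l$. ∎

## 3. Small through-flow.

THEOREM 3.1 (state equation). *Suppose that Assumption* 2.1 *holds and that*

$$c_0\max\{\varrho/\eta,\ \mu\sigma\}\,Q(h)<1.\tag{3.1}$$

*Then* (1.1)–(1.3) *has a solution. If $h$ is fixed and $(j,F,B_a)$ ranges over a bounded set, then all solutions lie in a bounded set.*

*Proof.* Write $u=u_0+v$ and $J=J_0+K$ with $y=(v,K)\in V$ and liftings from Lemma 2.2. Equip $V$ with the Hilbert norm $\|y\|_V^2=\eta\|\nabla v\|^2+\sigma^{-1}\|K\|^2$. The solutions are the fixed points of the map $T$ defined by

$$(Ty,(w,L))_V=\langle F,w\rangle+\int_\Omega\Big[-\eta\nabla u_0:\nabla w-\sigma^{-1}J_0\cdot L+\big(J\times B-\varrho(u\cdot\nabla)u\big)\cdot w+(u\times B)\cdot L\Big].$$

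Along a weakly convergent sequence in $V$, both $u$ and $\mathcal B(J)$ converge strongly in $L^l(\Omega)$ for all $l<6$. Therefore $u\times B$ converges strongly in $L^2$. The terms $J\times B$ and $(u\cdot\nabla)u$ converge weakly in some $L^l$ with $l>6/5$, hence strongly in $H^{-1}$. So $T$ is continuous and compact.

Since $(K\times B)\cdot v+(v\times B)\cdot K=0$ and $\int_\Omega(u\cdot\nabla)v\cdot v=0$, we have

$$(Ty,y)_V=\int_\Omega\Big[\varrho(v\cdot\nabla)v\cdot u_0+(u_0\times\mathcal B(K))\cdot K+J_0\cdot(\mathcal B(K)\times v)\Big]+\ell(y).$$

Here $\ell$ is linear, with norm bounded in terms of $u_0$, $\|J_0\|$, $F$, and $B_a$. By (2.1), the first two terms are at most

$$c_0\|u_0\|_{L^3}\big(\varrho\|\nabla v\|^2+\mu\|K\|^2\big)\le\vartheta\|y\|_V^2,$$

where $\vartheta<1$ by (3.1) and Lemma 2.2(a). The product $\mathcal B(K)\times v$ lies in $W_0^{1,3/2}(\Omega)$, with norm at most $C\|y\|_V^2$. By Lemma 2.2(b), we may thus choose $J_0$ so that the third term is at most $\frac12(1-\vartheta)\|y\|_V^2$.

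Every solution of $y=\tau Ty$ with $\tau\in[0,1]$ then satisfies $\|y\|_V\le2\|\ell\|/(1-\vartheta)$. This is the asserted bound, and the Leray–Schauder theorem gives existence. ∎

For $u_d\in L^2(\Omega)$ and $\gamma>0$, consider the problem

$$\begin{gathered}\text{minimize}\quad\frac12\|u-u_d\|^2+\frac\gamma2\|J_{\rm out}\|_{L^2(\mathbb R^3)}^2\\ \text{over all external currents, subject to (1.1)–(1.3), (2.2), and }F=0.\end{gathered}\tag{P}$$

This is an $L^2$ version of the distributed control problem mentioned in [8, section 3].

COROLLARY 3.2 (existence of optimal controls). *Under Assumption* 2.1(1) *and* (3.1), *problem* (P) *has a solution. So does the three-parameter problem of* [8], *under* [8, Assumption 3.1] *and* (3.1), *with no bound on the injected current.*

*Proof.* In [8] the attached conductor is connected, so it touches only one $\Gamma_i$. Its net current vanishes, so Assumption 2.1(2) holds there as well. In both problems, Theorem 3.1 shows that the feasible set is nonempty and that minimizing sequences are bounded. Weak limits are feasible by the convergence properties used for $T$, and the objectives are weakly lower semicontinuous. ∎

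## 4. A dynamo that does not saturate.

We now show that (3.1) cannot be dropped. Measure $u$, $B$, and $J$ in the units $(\mu\sigma)^{-1}$, $(\eta/\sigma)^{1/2}$, and $\mu^{-1}(\eta/\sigma)^{1/2}$. This replaces $\varrho$ by $\varrho/(\eta\mu\sigma)$ and lets us assume $\eta=\mu=\sigma=1$ in all remaining proofs.

We look for a current whose Lorentz force is a gradient and which flows only where the field lines leave the vessel after a short distance. The first property removes the braking. The second allows us to solve Ohm's law for $u$.

**The mean field.** Let $\theta$ be the azimuthal angle and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The field of a current along the horizontal unit circle, normalized to circulation $2\pi$, can be written off the circle as

$$\nabla\omega=\nabla\psi\times\nabla\theta.$$

Here $\omega$ is $\mathbb T$-valued and $\psi$ is the flux function. Both are axisymmetric, and $\psi\to+\infty$ logarithmically at the circle.

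For large $c$, the functions $(\psi,\omega,\theta)$ are orthogonal coordinates that identify $\{\psi>c\}$ with $(c,\infty)\times\mathbb T^2$. Fix such a $c$, so large that this set has closure in $O=\{|x|<2\}$ and stays away from the axis.

Let $I_1=[c+1,c+2]$ and $I_2=[c+3,c+4]$. Choose smooth $f_\nu\ge0$ with integral one and support in the interior of $I_\nu$, and put $\chi_\nu=\int_{-\infty}^\psi f_\nu$. Define

$$g_1=\omega+2\theta,\qquad g_2=2\omega+\theta,\qquad \bar B=\nabla\omega+\chi_1\nabla g_1-\chi_2\nabla g_2.$$

We write $f=f_1-f_2$, and $g=g_\nu$ near the shell $\{\psi\in I_\nu\}$.

LEMMA 4.1 (mean field). *The field $\bar B$ is smooth on $\mathbb R^3$ and equals $\mathcal B(\bar J)$, where $\bar J=f(\psi)\nabla\psi\times\nabla g$. On both closed shells, $\bar B\cdot\nabla\psi=0$ and $\bar B\cdot\nabla g>0$.*

*Proof.* We have $\bar B=\nabla\theta$ near the circle and $\bar B=\nabla\omega$ outside $\{\psi>c\}$. Hence $\bar B$ is smooth and decays. The fields $\nabla\omega$ and $\nabla\theta$ are solenoidal and orthogonal to $\nabla\psi$, so $\nabla\cdot\bar B=0$ and $\bar B\cdot\nabla\psi=0$. Clearly $\nabla\times\bar B=\bar J$. On the two shells, $\bar B\cdot\nabla g$ equals

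$$(1+\chi_1)|\nabla\omega|^2+4\chi_1|\nabla\theta|^2\qquad\text{and}\qquad4(1-\chi_2)|\nabla\omega|^2+(2-\chi_2)|\nabla\theta|^2,$$

respectively, and both expressions are positive. ∎

**The slabs.** Put $\alpha=\psi$, and let $\beta=\theta$ on the first shell and $\beta=\omega$ on the second. Then $(\alpha,\beta,g)\in I_\nu\times\mathbb T^2$ are coordinates on each shell.

Fix $k\ge2$ and $m=k+9/2$. Fix $\kappa>0$ such that $2\kappa\,\bar B\cdot\nabla g\le\pi/8$ on the shells. For a large integer $N$, set

$$\delta=\kappa/N,\qquad\lambda=\pi/\kappa.$$

From now on, constants $C$ are independent of $N$.

Let $\Sigma$ be the union of the $2N$ annuli $\{\psi\in I_\nu,\ g=2\pi i/N\}$, each with coordinates $(\alpha,\beta)$. Put $D=\Sigma\times[-\delta,\delta]$ and $\hat D=\Sigma\times[-2\delta,2\delta]$. Let $\bar X(\alpha,\beta,s)$ be the flow of $\bar B$ starting from $\Sigma$ at $s=0$. By Lemma 4.1, $\bar X$ embeds $\hat D$. On each component, the derivatives of $\bar X$ and of its inverse are bounded uniformly in $N$, and $|g\circ\bar X-2\pi i/N|\le\frac1{16}\cdot\frac{2\pi}N$.

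For noninteger $l$, let $|\cdot|_l$ be the $C^l$ norm on $D$ taken in the stretched variables $(\alpha,\beta,s)/\delta$, maximized over the components. Consider maps

$$X=\bar X+\xi,\qquad|\xi|_m\le\delta^{9/8}.\tag{4.1}$$

Extend $\xi$ to $\hat D$ by even reflection at $s=\pm\delta$. Since $\xi=O(\delta^{9/8})$ and $D\xi=O(\delta^{1/8})$, the following holds for large $N$. The map $X$ is uniformly bi-Lipschitz on each component of $\hat D$, and

$$|DX|_{m-1}+|(DX)^{-1}|_{m-1}\le C,\qquad|g\circ X-2\pi i/N|\le\tfrac1{12}\cdot\tfrac{2\pi}N.\tag{4.2}$$

In particular, the images of different components are at least $\delta/C$ apart.

We write $Z=X(D)$ and $\hat Z=X(\hat D)$ and use $(\alpha,\beta,s)$ as coordinates on these sets. The sets $\{s=\pm\delta\}$ are the *faces* of the slabs.

Let $\Theta$ be the rotation about the axis by $2\pi/(3N)$. It shifts $g$ by two thirds or one third of the spacing $2\pi/N$. By (4.2),

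$$\hat Z,\ \Theta\hat Z,\ \Theta^{-1}\hat Z\ \text{ are pairwise disjoint.}\tag{4.3}$$

PROPOSITION 4.2 (self-generated equilibrium). *For all large $N$ there is a map $X$ as in* (4.1) *with the following properties. The current*

$$J_*=\lambda f(\alpha)\nabla\alpha\times\nabla s\ \text{ in }Z,\qquad J_*=0\ \text{ elsewhere},\tag{4.4}$$

*is solenoidal in $\mathbb R^3$, and its field $B_*=\mathcal B(J_*)$ satisfies $\partial_sX=B_*\circ X$ on $D$.*

*Proof.* See the appendix. ∎

Thus $B_*\cdot\nabla\alpha=B_*\cdot\nabla\beta=0$ and $B_*\cdot\nabla s=1$ in $Z$, which gives

$$J_*\times B_*=-\lambda f(\alpha)\nabla\alpha.\tag{4.5}$$

**The vessel.** Let $S=Z\cap\{\alpha\in\operatorname{supp}f\}$. Round off the corners of the rectangles $I_\nu\times[-\delta,\delta]$ away from $\operatorname{supp}f$, keeping the midpoints of the short sides. This turns $Z$ into $2N$ disjoint solid tori with $C^m$ boundaries.

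Join these tori in a chain by $2N-1$ disjoint arcs in $O$ that start and end transversally at the short sides. Apart from their endpoints, the arcs are to avoid the axis and the three sets in (4.3). This is possible because the complement of these sets in $O$ is connected. By general position, the union of the arcs may also be taken disjoint from its image under $\Theta$.

Thicken the arcs to thin tubes and smooth the junctions. The result is a domain $\Omega$ with connected $C^k$ boundary of genus $2N$ and with $\overline\Omega\subset O$. It satisfies

$$\overline\Omega\cap\Theta\overline\Omega=\emptyset,\qquad\overline\Omega\cap\hat Z\cap\{\alpha\in\operatorname{supp}f\}=S,\tag{4.6}$$

and the faces of $S$ belong to $\partial\Omega$.

On each torus, (4.5) is the gradient of a function of $\alpha$ that is constant near the junctions. The tubes form a chain, so the additive constants can be matched. We obtain a single-valued function $p_*$ with

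$$J_*\times B_*=\nabla p_*\quad\text{in }\Omega,\qquad J_*\in V_2.\tag{4.7}$$

Let $H^1_S$ be the space of fields in $H^1(Z)$ that vanish outside $S$. Extending by zero, we also regard them as elements of $H^1(\Omega)$. Put

$$\|G\|_\delta=\|G\|_{L^2(Z)}+\delta\|\nabla G\|_{L^2(Z)}.$$

We write $G\simeq G'$ if $G-G'$ is the gradient of a single-valued function on $\Omega$.

LEMMA 4.3 (integration along field lines). *For $G=G_\alpha\nabla\alpha+G_\beta\nabla\beta+G_s\nabla s\in H_S^1$, define*

$$\mathcal IG=A_\alpha\nabla\alpha+A_\beta\nabla\beta+A_s\nabla s,\qquad A_i=\int_0^sG_i\,ds'.$$

*Then $\mathcal IG\in H^1_S$, $\|\mathcal IG\|_\delta\le C\delta\|G\|_\delta$, and*

$$(\nabla\times\mathcal IG)\times B_*=G-\nabla A_s\quad\text{in }\Omega.\tag{4.8}$$

*Moreover, $|(\mathcal IG)\circ X|_{m-1}\le C\delta\,|G\circ X|_{m-1}$ whenever the right-hand side is finite.*

*Proof.* In the stretched variables, $\int_0^s ds'$ is $\delta$ times an integration over an interval of length at most one. By (4.2), the changes of frame are uniformly bounded in both norms. This gives the estimates.

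For a coordinate $y_i\in\{\alpha,\beta,s\}$ we have

$$(\nabla A_i\times\nabla y_i)\times B_*=(B_*\cdot\nabla A_i)\nabla y_i-(B_*\cdot\nabla y_i)\nabla A_i,$$

and $B_*\cdot\nabla A_i=\partial_sA_i=G_i$. Summing over $i$ yields (4.8). ∎

THEOREM 4.4 (a line of solutions). *Let $\varrho,\eta,\mu,\sigma>0$, $k\ge2$, and $\epsilon_0>0$. There are a domain $\Omega\subset\{|x|<2\}$ with connected $C^k$ boundary and functions $u_*,p_*,J_*,\phi_*,F_*\in C^k(\overline\Omega)$, with $J_*\ne0$, such that*

$$(u_*,\ t^2p_*,\ tJ_*,\ t\phi_*),\qquad t\in\mathbb R,$$

*all solve* (1.1)–(1.3) *for the same data $h=u_*|_{\partial\Omega}$, $F=F_*$, $j=0$, and $B_a=0$. In addition, $\mu\sigma|u_*|\le C$ with $C$ depending only on $k$, and $\mu\sigma|h\cdot n|\le\epsilon_0$.*

*Proof.* Take $\Omega$, $J_*$, and $p_*$ as above, and set

$$u_*=\nabla\times\mathcal IJ_*,\qquad F_*=\varrho(u_*\cdot\nabla)u_*-\Delta u_*.$$

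Both fields vanish outside $S$. Since $|J_*\circ X|_{m-1}\le C$, Lemma 4.3 gives $u_*\in C^{m-2}$, $F_*\in C^{m-4}$, and $|u_*|\le C$.

By (4.8) with $G=J_*$ and $\phi_*=-A_s$, we have $J_*+\nabla\phi_*=u_*\times B_*$. This identity is preserved when $J_*$, $\phi_*$, and $B_*$ are multiplied by $t$. The Lorentz force then equals $\nabla(t^2p_*)$ by (4.7), so (1.1) holds for every $t$.

It remains to estimate $h\cdot n$, which vanishes off the faces of $S$. On these faces $n$ is parallel to $\nabla s$, and

$$u_*\cdot\nabla s=(\partial_\alpha A_\beta-\partial_\beta A_\alpha)/\det DX.$$

The components of $J_*$ are smooth functions of $\alpha$ and $DX$. By (4.1), their first derivatives are $O(\delta^{-7/8})$. Integration in $s$ gives $|h\cdot n|\le C\delta^{1/8}$, which is at most $\epsilon_0$ for large $N$. ∎

*Remark* 4.5. Testing Ohm's law with $J_*$ gives, in the original units,

$$\sigma^{-1}\|J_*\|^2=-\int_{\partial\Omega}p_*\,h\cdot n.$$

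The Ohmic losses are thus paid for by the pressure drop between inflow and outflow, and both grow like $t^2$. As $\|\nabla p_*\|_{L^{3/2}}\le c_0\mu\|J_*\|^2$, we find $c_0\mu\sigma Q(h)\ge1$, although $h\cdot n$ is pointwise small. Neither $\Omega$ nor $h$ depends on $\varrho$ or $\eta$. Hence the condition on $\mu\sigma Q(h)$ in (3.1) cannot be omitted, however small $\varrho Q(h)/\eta$ may be.

## 5. The unforced system and the optimal control problem.

The system in [8] has no body force. We now replace $F_*$ by the interaction of a large internal current with a small external one.

Let $\mathcal H$ be the space of fields $b=\mathcal B(L)$, where $L\in L^2(\mathbb R^3)$ is solenoidal and supported in $\overline O$. Its norm is $\|\nabla b\|_{L^2(\mathbb R^3)}=\|L\|_{L^2(\mathbb R^3)}$. The linearized Lorentz force in $\Omega$ is

$$\mathcal Mb=(\nabla\times b)\times B_*+J_*\times b.$$

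At field strength $t$ it enters with the factor $t$. The first term cancels against Ohm's law in the energy estimate, but the second does not. The next lemma uses external currents to eliminate it.

LEMMA 5.1 (compensating currents). *For large $N$ there are bounded linear maps $\mathcal R:H^1_S\to\mathcal H$ and $\mathcal E:V_2\to\mathcal H$ such that*

$$\mathcal M\mathcal RG\simeq G,\qquad\mathcal M\mathcal EK\simeq K\times B_*,\tag{5.1}$$

$$\|\nabla\times\mathcal EK-K\|+\|\mathcal EK\|_{L^2(Z)}\le C\delta\|K\|.\tag{5.2}$$

*Proof.* Let $G\in H^1_S$. Extend $\mathcal IG$ across the faces by reflection in $s$, and cut off at the scale $\delta$. This gives a field $\tilde A\in H^1(\mathbb R^3)$ supported in $\hat Z\cap\{\alpha\in\operatorname{supp}f\}$. By (4.6), it agrees with $\mathcal IG$ in $\Omega$.

Put $\mathcal PG=\mathcal B(\nabla\times\tilde A)$. This is the Helmholtz projection of $\tilde A$, which increases neither the $L^2$ norm of a field nor that of its gradient. By Lemma 4.3,

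$$\|\mathcal PG\|_{L^2(\mathbb R^3)}+\delta\|\nabla\mathcal PG\|_{L^2(\mathbb R^3)}\le C\delta\|G\|_\delta,\qquad\mathcal M\mathcal PG\simeq G+J_*\times\mathcal PG.\tag{5.3}$$

Since $|J_*|+\delta|\nabla J_*|\le C$ in $Z$, the operator $\mathcal K:G\mapsto J_*\times\mathcal PG$ has norm at most $C\delta$ on $(H_S^1,\|\cdot\|_\delta)$. For large $N$ we may therefore set $\mathcal R=\mathcal P(I+\mathcal K)^{-1}$. This map satisfies the first relation in (5.1) and the same estimate as $\mathcal P$.

For $K\in V_2$, let $(\Theta_*K)(x)=\Theta K(\Theta^{-1}x)$ and

$$e=\mathcal B(K-\Theta_*K)=\mathcal B(K)-\Theta_*\mathcal B(K).$$

By (4.6), the return current $-\Theta_*K$ flows outside $\overline\Omega$, so $\nabla\times e=K$ in $\Omega$. The angle of $\Theta$ is $O(\delta)$, and $O$ is invariant under rotations. Hence

$$\|e\|_{L^2(O)}\le C\delta\|\mathcal B(K)\|_{H^1(O)}\le C\delta\|K\|.$$

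Together with (2.1), this gives $\|e\|_\delta\le C\delta\|K\|$. Now set

$$\mathcal EK=e-\mathcal R(J_*\times e).$$

Then $\mathcal M\mathcal EK\simeq K\times B_*+J_*\times e-J_*\times e=K\times B_*$. By the estimate for $\mathcal R$, the field $\mathcal R(J_*\times e)$ has $H^1(\mathbb R^3)$ norm at most $C\delta\|K\|$. This proves (5.2). ∎

THEOREM 5.2 (small controls, large currents). *The vessel in Theorem* 4.4 *can be chosen, depending on $\varrho/(\eta\mu\sigma)$, so that the following also holds for some constant $M$. For every sufficiently small $\varepsilon>0$, there are an external current $J^\varepsilon_{\rm out}$ and a solution $(u^\varepsilon,p^\varepsilon,J^\varepsilon,\phi^\varepsilon)$ of* (1.1)–(1.3), (2.2), *with $F=0$ and $h=u_*|_{\partial\Omega}$, such that*

$$\|J_{\rm out}^\varepsilon\|_{L^2(\mathbb R^3)}+\|u^\varepsilon-u_*\|_{H^1(\Omega)}+\|J^\varepsilon-\varepsilon^{-1}J_*\|\le M\varepsilon.$$

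*Proof.* Since $F_*\in H_S^1$, we may put $b_1=\mathcal RF_*$. For $y=(v,K)\in V$, we make the ansatz

$$u=u_*+v,\qquad B=\varepsilon^{-1}B_*+b,\qquad b=\varepsilon b_1+\mathcal EK.$$

Let $J$ and $J_{\rm out}$ be the parts of $\nabla\times B$ inside and outside $\Omega$. Then (1.3), (2.2), and both divergence constraints hold automatically. By (4.7) and (5.1),

$$J\times B\simeq F_*+\varepsilon^{-1}K\times B_*+(\nabla\times b)\times b.$$

The term $F_*$ cancels the contribution of $u_*$ to the left-hand side of (1.1). In Ohm's law we use $J_*\simeq u_*\times B_*$. The system thereby reduces to

$$a_\varepsilon(y,z)=\langle\mathcal N_\varepsilon(y),z\rangle\qquad\text{for all }z=(w,L)\in V,\tag{5.4}$$

where

$$\begin{aligned}a_\varepsilon(y,z)={}&\int_\Omega\Big[\nabla v:\nabla w+\varrho\big((u_*\cdot\nabla)v+(v\cdot\nabla)u_*\big)\cdot w+(\nabla\times\mathcal EK-u_*\times\mathcal EK)\cdot L\Big]\\&-\varepsilon^{-1}\int_\Omega\big[(K\times B_*)\cdot w+(v\times B_*)\cdot L\big],\\[2pt]\langle\mathcal N_\varepsilon(y),z\rangle={}&\int_\Omega\Big[\big((\nabla\times b)\times b-\varrho(v\cdot\nabla)v\big)\cdot w+\big(v\times b-\varepsilon\nabla\times b_1+\varepsilon u_*\times b_1\big)\cdot L\Big].\end{aligned}$$

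For $z=y$, the term with $\varepsilon^{-1}$ vanishes, and so does $\int_\Omega(u_*\cdot\nabla)v\cdot v$. Since $v$ is zero on the faces of $S$, Poincaré's inequality gives $\|v\|_{L^2(S)}\le C\delta\|\nabla v\|$. Recall that $u_*$ is supported in $S$ and that $|u_*|\le C$. Hence

$$\Big|\int_\Omega(v\cdot\nabla)u_*\cdot v\Big|=\Big|\int_\Omega(v\cdot\nabla)v\cdot u_*\Big|\le C\delta\|\nabla v\|^2.$$

Together with (5.2), this yields

$$a_\varepsilon(y,y)\ge(1-C\varrho\delta)\|\nabla v\|^2+(1-C\delta)\|K\|^2\ge\tfrac12\|y\|_V^2$$

for large $N$. Fix such an $N$. By the Lax–Milgram lemma, the operator $A_\varepsilon:V\to V'$ defined by $a_\varepsilon$ satisfies $\|A_\varepsilon^{-1}\|\le2$ for every $\varepsilon>0$.

The embedding $H^1(\Omega)\hookrightarrow L^4(\Omega)$ provides a constant $M_1$, independent of $\varepsilon$, such that

$$\|\mathcal N_\varepsilon(y)\|_{V'}\le M_1\big(\varepsilon+(\varepsilon+\|y\|_V)^2\big),$$

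$$\|\mathcal N_\varepsilon(y)-\mathcal N_\varepsilon(y')\|_{V'}\le M_1(\varepsilon+\|y\|_V+\|y'\|_V)\,\|y-y'\|_V.$$

For small $\varepsilon$, the map $A_\varepsilon^{-1}\mathcal N_\varepsilon$ is therefore a contraction of the ball $\|y\|_V\le4M_1\varepsilon$ into itself. Its fixed point solves (5.4), and $\|b\|_{\mathcal H}=O(\varepsilon)$. The assertion follows because $J_{\rm out}$ and $J-\varepsilon^{-1}J_*$ are the two parts of $\nabla\times b$. ∎

COROLLARY 5.3 (nonexistence of optimal controls). *Let $\Omega$ and $h$ be as in Theorem* 5.2, *and let $u_d=u_*$. For every $\gamma>0$, problem* (P) *has feasible points but no solution. This remains true under any additional constraint $\|J_{\rm out}\|_{L^2(\mathbb R^3)}\le r_0$ with $r_0>0$.*

*Proof.* By Theorem 5.2, the infimum is zero. A minimizer would thus have $J_{\rm out}=0$ and $u=u_*$. By the usual interior bootstrap, the corresponding solution is smooth in $\Omega$. With $\Pi=p+|B|^2/2$, it satisfies

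$$\Delta u=\varrho(u\cdot\nabla)u-(B\cdot\nabla)B+\nabla\Pi,\qquad\Delta B=(u\cdot\nabla)B-(B\cdot\nabla)u,$$

$$\Delta\Pi=\sum_{i,l}\big(\partial_iB_l\,\partial_lB_i-\varrho\,\partial_iu_l\,\partial_lu_i\big).$$

Smooth solutions of an analytic elliptic system are real analytic [14], so $u_*$ would be analytic in $\Omega$. But $u_*$ vanishes in the tubes and $\Omega$ is connected, which forces $u_*=0$. Then $J_*=-\nabla\phi_*$, and this is impossible for a nonzero element of $V_2$. ∎

## 6. Conclusion and outlook.

In the velocity-current formulation, the a priori estimate requires a smallness condition on one datum only, the normal boundary velocity. That condition cannot be dropped, even if the boundary is connected, there is no body force, and the external currents are arbitrarily small.

Several questions remain. We do not know whether some data admit no stationary solution at all, or whether the estimate can fail in a simply connected vessel. The exact line of Theorem 4.4 uses a body force, while Theorem 5.2 uses external currents whose shape depends on $\varepsilon$. It would be interesting to dispense with both, or to achieve the same effect with finitely many fixed coils.

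## Appendix. Proof of Proposition 4.2.

Let $\mathcal X$ be the set of all $\xi\in C^m(D)$ with $|\xi|_m\le\delta^{9/8}$. It is a compact convex subset of $C^0(D)$. For $\xi\in\mathcal X$ and $X=\bar X+\xi$, define $J_\xi$ by (4.4), put $B_\xi=\mathcal B(J_\xi)$, and let

$$(\mathcal T\xi)(\alpha,\beta,s)=\int_0^s\big(B_\xi\circ X-\bar B\circ\bar X\big)(\alpha,\beta,s')\,ds'.$$

Since $\partial_s\bar X=\bar B\circ\bar X$, a fixed point of $\mathcal T$ satisfies $\partial_sX=B_\xi\circ X$. We show that Schauder's theorem applies.

*Step* 1: *The currents as superpositions of loops.* We have $\nabla\alpha\times\nabla s=-\partial_\beta X/\det DX$. Hence $|J_\xi\circ X|_{m-1}\le C$ by (4.2), and for smooth $\varphi$,

$$\int_{\mathbb R^3}J_\xi\cdot\varphi=\sum_{\nu,i}\varsigma_\nu\,\lambda\int_{I_\nu}f(\alpha)\int_{-\delta}^\delta\Big(\oint_{X(\alpha,\cdot,s)}\varphi\cdot dx\Big)ds\,d\alpha.\tag{A.1}$$

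The sum runs over the slabs, and $\varsigma_\nu=-\operatorname{sign}\det DX$. Gradients have zero circulation, so $J_\xi$ is solenoidal in $\mathbb R^3$.

Let $Y(\alpha,\beta,g)$ be the coordinate map of the shell. Its Jacobian has the same sign as that of $X$, because $\bar B\cdot\nabla g>0$. In the same way we obtain

$$\int_{\mathbb R^3}\bar J\cdot\varphi=\sum_{\nu,i}\varsigma_\nu\int_{I_\nu}f(\alpha)\int_{|g-2\pi i/N|\le\pi/N}\Big(\oint_{Y(\alpha,\cdot,g)}\varphi\cdot dx\Big)dg\,d\alpha.\tag{A.2}$$

For fixed $(\nu,i,\alpha)$, the total weights in (A.1) and (A.2) agree, since $2\delta\lambda=2\pi/N$. The loops involved have uniformly bounded speed and are pointwise within $C\delta$ of each other. By Stokes' theorem on the linear homotopy between two of them, their circulations differ by at most $C\delta\|\nabla\varphi\|_{L^\infty}$. Therefore

$$\Big|\int_{\mathbb R^3}(J_\xi-\bar J)\cdot\varphi\Big|\le C\delta\|\nabla\varphi\|_{L^\infty}.\tag{A.3}$$

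*Step* 2: *Uniform approximation of the field.* Split the Biot–Savart kernel by a smooth cutoff at radius $d\le1$. The near part contributes at most $Cd$ to $B_\xi-\bar B$, because the currents are uniformly bounded. The far part has gradient at most $Cd^{-3}$, so by (A.3) it contributes at most $C\delta d^{-3}$. The choice $d=\delta^{1/4}$ gives

$$\|B_\xi-\bar B\|_{L^\infty(\mathbb R^3)}\le C\delta^{1/4}.\tag{A.4}$$

Comparing (A.1) for $\xi,\xi'\in\mathcal X$, the same argument yields

$$\|B_\xi-B_{\xi'}\|_{L^\infty(\mathbb R^3)}\le C\|\xi-\xi'\|_{C^0}^{1/4}.$$

Each $B_\xi$ is continuous, so $\mathcal T:\mathcal X\to C^0(D)$ is continuous.

*Step* 3: *Estimates up to the faces.* We use the Schauder estimate for transmission problems (see [10, Chap. 3, section 16] and [1]) in the following form. Let a $C^m$ graph through the center divide the unit ball $U$ into two parts $U^\pm$. Suppose that $W\in H^1(U)\cap L^\infty(U)$ solves $-\Delta W=\nabla\times G$ in $U$, where $G$ is of class $C^{m-1}$ up to the graph from either side. Then $W$ is of class $C^m$ up to the graph from either side, and

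$$\sum_\pm\|W\|_{C^m(U^\pm\cap\frac12U)}\le C\Big(\|W\|_{L^\infty(U)}+\sum_\pm\|G\|_{C^{m-1}(U^\pm)}\Big).\tag{A.5}$$

The constant depends only on $m$ and the $C^m$ norm of the graph. Without an interface, (A.5) is the interior Schauder estimate.

The field $W=B_\xi-\bar B$ satisfies $-\Delta W=\nabla\times(J_\xi-\bar J)$ in $\mathbb R^3$. Cover $X(D)$ by balls with radii comparable to $\delta$. We choose them so that each doubled ball either contains no discontinuity of $J_\xi$, or is centered on a face and is divided by that face alone. This is possible because the slabs are $\delta/C$ apart and $J_\xi$ vanishes in a neighborhood of their edges.

After dilation by $1/\delta$, the faces are uniformly $C^m$ graphs by (4.2). The source $G$ becomes $\delta(J_\xi-\bar J)$, whose $C^{m-1}$ norm on either side is at most $C\delta$. From (A.4) and (A.5) we obtain

$$|(B_\xi-\bar B)\circ X|_m\le C\delta^{1/4}.$$

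*Step* 4: *The fixed point.* Since $\bar B$ is smooth, $|\bar B\circ X-\bar B\circ\bar X|_m\le C|\xi|_m\le C\delta$. Integration in $s$ gains a factor $\delta$ in the norm $|\cdot|_m$. Hence

$$|\mathcal T\xi|_m\le C\delta^{5/4}\le\delta^{9/8}$$

for large $N$. Thus $\mathcal T$ maps $\mathcal X$ continuously into itself and has a fixed point. ∎

## REFERENCES

[1] S. Agmon, A. Douglis, and L. Nirenberg, *Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions* II, Comm. Pure Appl. Math., 17 (1964), pp. 35–92.

[2] H.-D. Alber, *Existence of three-dimensional, steady, inviscid, incompressible flows with nonvanishing vorticity*, Math. Ann., 292 (1992), pp. 493–528.

[3] G. V. Alekseev, *Solvability of control problems for stationary equations of magnetohydrodynamics of a viscous fluid*, Siberian Math. J., 45 (2004), pp. 197–213.

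[4] T. G. Cowling, *The magnetic field of sunspots*, Monthly Notices Roy. Astronom. Soc., 94 (1933), pp. 39–48.

[5] P.-É. Druet, *Existence for the stationary MHD-equations coupled to heat transfer with nonlocal radiation effects*, Czechoslovak Math. J., 59 (2009), pp. 791–825.

[6] G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations: Steady-State Problems*, 2nd ed., Springer, New York, 2011.

[7] H. Grad and H. Rubin, *Hydromagnetic equilibria and force-free fields*, in Proceedings of the Second United Nations Conference on the Peaceful Uses of Atomic Energy, Vol. 31, Geneva, 1958, pp. 190–197.

[8] R. Griesse and K. Kunisch, *Optimal control for a stationary MHD system in velocity-current formulation*, SIAM J. Control Optim., 45 (2006), pp. 1822–1845.

[9] M. D. Gunzburger, A. J. Meir, and J. S. Peterson, *On the existence, uniqueness, and finite element approximation of solutions of the equations of stationary, incompressible magnetohydrodynamics*, Math. Comp., 56 (1991), pp. 523–563.

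[10] O. A. Ladyzhenskaya and N. N. Ural'tseva, *Linear and Quasilinear Elliptic Equations*, Academic Press, New York, 1968.

[11] D. Lortz, *Exact solutions of the hydromagnetic dynamo problem*, Plasma Phys., 10 (1968), pp. 967–972.

[12] A. J. Majda and A. L. Bertozzi, *Vorticity and Incompressible Flow*, Cambridge University Press, Cambridge, UK, 2002.

[13] A. J. Meir and P. G. Schmidt, *Analysis and numerical approximation of a stationary MHD flow problem with nonideal boundary*, SIAM J. Numer. Anal., 36 (1999), pp. 1304–1332.

[14] C. B. Morrey, Jr., *On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations* I, Amer. J. Math., 80 (1958), pp. 198–218.

[15] F. Plunian and T. Alboussière, *Axisymmetric dynamo action is possible with anisotropic conductivity*, Phys. Rev. Research, 2 (2020), 013321.

[16] D. Sánchez-Simón del Pino and J. J. L. Velázquez, *Solvability of MHS equations with Grad–Rubin boundary conditions in general domains*, arXiv:2410.05119, 2024.

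[17] M. Wiedmer, *Finite element approximation for equations of magnetohydrodynamics*, Math. Comp., 69 (2000), pp. 83–101.

[18] Z. Zhang and C. Zhao, *Solvability of an inhomogeneous boundary value problem for steady MHD equations*, arXiv:2007.12613, 2020.
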